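# ENTROPY AND ADAPTATION TO HETEROSCEDASTICITY IN REGRESSION ANALYSIS

Claude

*Autonomous unpublished manuscript*

Let $Y_i=a_i^T\theta+\varepsilon_i$, $1\le i\le n$, be a linear model of fixed dimension with a bounded, nondegenerate design and unknown error variances in a given compact subinterval of $(0,\infty)$. We measure risk by the largest mean squared error over independent errors with these variances and with fourth moments at most $M$. For large $n$ and $M$, every estimator is shown to be dominated, up to a prescribed accuracy, by the best member of a fixed list of $\exp(O(n/M))$ weighted least-squares estimators. Conversely, the best member of any list of size $\exp(o(n/M))$ can be matched. If the norms of the regressors stay away from zero, it follows that the Gauss–Markov variance is attainable over a class of variance sequences, for every $M$, if and only if the class has metric entropy $o(n)$. For continuous regressors and stationary ergodic variances, the best risk as $M\to\infty$ is determined by the conditional expectation of the variance given the Pinsker $\sigma$-field.

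*AMS subject classifications.* Primary 62J05; secondary 62C20, 37A35.

*Key words and phrases.* Weighted least squares, adaptive estimation, complete class, metric entropy, Pinsker $\sigma$-field, sample splitting.

**1. Introduction.** Our setting is the linear model

$$Y_i=a_i^T\theta+\varepsilon_i,\qquad 1\le i\le n,\tag{1.1}$$

with nonrandom regressors $a_i\in\mathbb R^p$ and independent centered errors whose laws may change with $i$. If the variances $v_i=E\varepsilon_i^2$ were known, one would use least squares with weights $1/v_i$. Müller and Stadtmüller (1987, Theorem 4.1) proved that the $v_i$ can be replaced by smoothed squared differences of the observations without asymptotic loss, provided they are the values of a positive Lipschitz function at the design points. Their errors are specified only through moments, and smoothness of the variance serves to pool neighboring observations. This raises a question. Which property of the variance sequence makes adaptation possible, and what can still be achieved when that property fails?

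We answer it for variances in a fixed compact subinterval of $(0,\infty)$, taking the worst case over error laws with fourth moments at most $M$. The main result (Theorem 3.1) is an asymptotic form of the Gauss–Markov theorem for unknown variances. Up to a fixed accuracy, an arbitrary estimator can do no more than match the best of a list of weight vectors written down in advance. The logarithm of the length of the list that can be exploited is of order $n/M$.

Two applications follow. First, under a mild condition on the regressors, full efficiency for every $M$ is possible over a class of variance sequences exactly when the class has metric entropy $o(n)$ (Theorem 4.1). Smoothness is one of many ways to satisfy this condition. Second, if the variances form a stationary ergodic process and the regressors are continuous, the best weights as $M\to\infty$ are $1/E(v_i\mid\Pi)$, where $\Pi$ is the Pinsker $\sigma$-field (Theorem 4.2). Thus the zero-entropy part of the heteroscedasticity can be fully exploited, however quickly it oscillates. For the remaining part, however persistent it is, no gain can be guaranteed uniformly in $M$.

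Earlier results on adaptation give sufficient conditions. Besides the paper just cited, these include Carroll (1982) and Robinson (1987) for variances depending on covariates, and Xu and Phillips (2008) for time-varying variances with jumps. Closest to the constructive half of our theorem is the work of Young and Shah (2024), who minimize a sandwich estimate of the variance over a class of weights on an independent subsample. We use their criterion, together with a code length penalty in the manner of Barron and Cover (1991).

Our main contribution is the converse. The bounds of Chamberlain (1987) and Hansen (2022) identify the known-variance benchmark, but do not say for which variance sequences it can be reached. Wiens (2024) proves minimax properties of ordinary least squares within the class of generalized least-squares estimators. Compton and Valiant (2024) and Compton and Schramm (2026) obtain nearly optimal rates for normal errors with unbounded variances. We know of no previous characterization of the attainable risks over arbitrary classes of variance sequences.

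Section 2 fixes the assumptions and records the properties of fixed weights. Section 3 contains the estimator and the main theorem, and Section 4 the applications. Two inequalities on which the proofs rest are established in Section 5.

**2. Least squares with fixed weights.** The regressors may depend on $n$, while $p$ is fixed. We write $I_p$ for the identity matrix and order symmetric matrices in the usual way.

ASSUMPTION A. There are constants $a^*,\lambda>0$ and $0<\alpha<\beta$ such that $|a_i|\le a^*$, $n^{-1}\sum a_ia_i^T\ge\lambda I_p$ and $v=(v_1,\dots,v_n)\in\mathcal V:=[\alpha,\beta]^n$.

ASSUMPTION B. The errors are independent, with $E\varepsilon_i=0$, $E\varepsilon_i^2=v_i$ and $E\varepsilon_i^4\le M$, where $M\ge\beta^2$.

Assumption A is in force throughout. The letter $C$ denotes positive constants depending only on $p,a^*,\lambda,\alpha,\beta$. We fix a unit vector $\ell\in\mathbb R^p$ and define the risk of a possibly randomized estimator $T$ of $\ell^T\theta$ by

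$$R_M(T,v)=\sup nE(T-\ell^T\theta)^2,\tag{2.1}$$

the supremum being over all $\theta\in\mathbb R^p$ and all error laws satisfying Assumption B with the given $v$. When $v$ is random, $ER_M(T,v)$ denotes an outer expectation.

For $w\in\mathcal W:=[1/\beta,1/\alpha]^n$ put

$$J(w)=\frac1n\sum w_ia_ia_i^T,\qquad S(w,v)=\frac1n\sum w_i^2v_ia_ia_i^T,\qquad c_i(w)=w_ia_i^TJ(w)^{-1}\ell .$$

The weighted least-squares estimator of $\ell^T\theta$ is $n^{-1}\sum c_i(w)Y_i$, and its risk is

$$V(w,v)=\frac1n\sum c_i(w)^2v_i=\ell^TJ(w)^{-1}S(w,v)J(w)^{-1}\ell .\tag{2.2}$$

Let $\|x\|_n^2=n^{-1}\sum x_i^2$ and $1/v=(1/v_1,\dots,1/v_n)$.

LEMMA 2.1. (i) *The quantities $|c_i(w)|$ and $V(w,v)$ are bounded by $C$. Moreover,*

$$|V(w,v)-V(w,v')|\le C\|v-v'\|_n,\qquad \|c(w)-c(w')\|_n\le C\|w-w'\|_n .$$

(ii) *We have $V(1/v,v)=\ell^TJ(1/v)^{-1}\ell$ and*

$$V(w,v)-V(1/v,v)=\frac1n\sum\big(c_i(w)-c_i(1/v)\big)^2v_i .$$

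PROOF. Part (i) follows from $J(w)\ge(\lambda/\beta)I_p$ and $\|J(w)-J(w')\|\le C\|w-w'\|_n$. For (ii), note that $n^{-1}\sum c_i(w)a_i=\ell$ for every $w$, and that $c_i(1/v)v_i=a_i^TJ(1/v)^{-1}\ell$. Hence $n^{-1}\sum c_i(w)c_i(1/v)v_i=\ell^TJ(1/v)^{-1}\ell$ for every $w$. Now expand the square. □

**3. Selection of weights from a list.** A *coded list* is a nonempty finite or countable set $W\subset\mathcal W$ with a function $L:W\to[1,\infty)$ such that $\sum_{w\in W}e^{-L(w)}\le1$. For finite $W$ one can take $L\equiv1+\log|W|$.

Given a coded list, draw independent labels $\kappa_1,\dots,\kappa_n$, independent of the data, with $P(\kappa_i=k)=2^{-k}$ for $k\ge1$. Then also $P(\kappa_i>k)=2^{-k}$. The weights for the group $\{i:\kappa_i=k\}$ will be learned from the observations with larger labels. Let $e_{ik}$, $\kappa_i>k$, be the ordinary least-squares residuals computed from those observations alone. They are defined by orthogonal projection, whatever the rank of the subdesign. Put

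$$\hat V_k(w)=\frac{2^k}{n}\sum_{\kappa_i>k}c_i(w)^2e_{ik}^2,\qquad r_k=\Big(\frac{2^kM}{n}\Big)^{1/2}.$$

Let $\hat w_k$ be the first minimizer, in a fixed enumeration of $W$, of

$$\hat V_k(w)+C_1r_kL(w)^{1/2},\tag{3.1}$$

where $C_1$ is the constant in (3.5) below. A minimizer exists because the sublevel sets of $L$ are finite.

Call $k$ *regular* if $2^kn^{-1}\sum_{\kappa_i=k}a_ia_i^T\ge(\lambda/2)I_p$. For regular $k$, let $T_k$ be the weighted least-squares estimator of $\ell^T\theta$ from group $k$ with weights $\hat w_k$. For other $k$, let $T_k=\ell^T\bar\theta$, where $\bar\theta$ is the ordinary least-squares estimator from all the data. Our estimator is

$$\hat T=\sum_{k\ge1}2^{-k}T_k.\tag{3.2}$$

If $L$ is constant, the penalty in (3.1) has no effect and $\hat T$ does not depend on $M$.

THEOREM 3.1. *Let Assumption* A *hold.*

(A) *For every coded list and every $M\ge\beta^2$, the estimator* (3.2) *is unbiased under Assumption* B *and satisfies*

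$$R_M(\hat T,v)\le\inf_{w\in W}\Big\{V(w,v)+C\Big(\frac{ML(w)}{n}\Big)^{1/2}\Big\}\quad\text{for all }v\in\mathcal V.\tag{3.3}$$

(B) *Let $0<\eta<1$ and $M\ge4\beta^2$. There is an $n_0$, depending only on $\eta$, $M$, $p$ and the constants of Assumption* A, *with the following property. For $n\ge n_0$ and every estimator $T$ there is a finite set $W\subset\mathcal W$ such that*

$$\log|W|\le\frac{Cn}{\eta^2M}\qquad\text{and}\qquad\min_{w\in W}V(w,v)\le R_M(T,v)+\eta\quad\text{for all }v\in\mathcal V.\tag{3.4}$$

REMARKS. (i) By (A), every list with $1+\log|W|\le\eta^2n/(C^2M)$ can be matched within $\eta$. For fixed accuracy the two parts therefore give the same order $n/M$. Part (B) assumes neither unbiasedness nor any regularity of $T$.

(ii) Let $T^*$ be the Gauss–Markov estimator, which uses the weights $1/v$. Given the labels, $T_k-\ell^T\theta=\sum\gamma_i\varepsilon_i$, where $\sum\gamma_ia_i=\ell$ and $\gamma_i$ is a function of errors other than $\varepsilon_i$. As in Lemma 2.1, this gives $n\operatorname{Cov}(T_k,T^*)=V(1/v,v)$, and so

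$$nE(\hat T-T^*)^2=nE(\hat T-\ell^T\theta)^2-V(1/v,v).$$

Whenever $\hat T$ is efficient, it is thus asymptotically equivalent to $T^*$.

(iii) Averaging $\hat T$ over the labels removes the randomization without increasing the risk. We make no claim about the cost of minimizing (3.1) over a long list.

PROOF. (A) Write

$$\hat T-\ell^T\theta=X+D\,\ell^T(\bar\theta-\theta),\qquad X=\sum_{k\text{ regular}}2^{-k}(T_k-\ell^T\theta),\qquad D=\sum_{k\text{ not regular}}2^{-k}.$$

By Chebyshev's inequality, $k$ fails to be regular with probability at most $C2^k/n$. Minkowski's inequality then gives $(ED^2)^{1/2}\le Cn^{-1/2}$. Since $D$ depends only on the labels, the second term has mean zero and second moment at most $C/n^2$.

Given the labels, $\hat w_k$ is a function of the errors with labels larger than $k$. The summands of $X$, in order of decreasing $k$, are therefore martingale differences. This proves unbiasedness and gives

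$$nEX^2=\sum_k2^{-k}E\big[1\{k\text{ regular}\}V_k(\hat w_k)\big].$$

Here $V_k(w)=\ell^TJ_k(w)^{-1}S_k(w)J_k(w)^{-1}\ell$, where $J_k$ and $S_k$ are obtained from $J$ and $S$ by multiplying the $i$th summand by $2^k1\{\kappa_i=k\}$. For regular $k$ we have $J_k(w)\ge\lambda(2\beta)^{-1}I_p$, so that

$$|V_k(w)-V(w,v)|\le C\big(\|J_k(w)-J(w)\|+\|S_k(w)-S(w,v)\|\big).$$

We apply Lemma 5.1 to the entries of these matrices, with $X_i=2^k1\{\kappa_i=k\}$ and $b=2^k$. We apply it once more with $X_i=2^k1\{\kappa_i>k\}\varepsilon_i^2$, $b=2^kM$ and coefficients proportional to $c_i(w)^2$. This controls the version of $\hat V_k$ in which the residuals are replaced by the errors.

To estimate the effect of that replacement, let $\varepsilon'$ be the vector of errors with labels larger than $k$, and let $P$ be the projection onto the column space of their design. Then

$$\sum_{\kappa_i>k}|e_{ik}^2-\varepsilon_i^2|\le2|P\varepsilon'||\varepsilon'|,\qquad E|P\varepsilon'|^2\le p\beta,\qquad E|\varepsilon'|^2\le\beta n2^{-k}.$$

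The replacement thus changes $\hat V_k$, uniformly in $w$, by a quantity with expectation at most $Cr_k$.

Altogether there are a constant $C_1$, depending only on $p$ and the constants of Assumption A, and variables $Z_k\ge0$ with $EZ_k\le C$, such that whenever $k$ is regular,

$$|\hat V_k(w)-V(w,v)|+|V_k(w)-V(w,v)|\le C_1r_k\big(L(w)^{1/2}+Z_k\big)\quad\text{for all }w\in W.\tag{3.5}$$

For regular $k$ and any $w\in W$, (3.1) and (3.5) give

$$\begin{aligned}V_k(\hat w_k)&\le\hat V_k(\hat w_k)+C_1r_k\big(L(\hat w_k)^{1/2}+Z_k\big)\\&\le\hat V_k(w)+C_1r_k\big(L(w)^{1/2}+Z_k\big)\\&\le V(w,v)+2C_1r_k\big(L(w)^{1/2}+Z_k\big).\end{aligned}$$

Since $\sum2^{-k}r_k\le3(M/n)^{1/2}$ and $L\ge1$, we obtain $nEX^2\le V(w,v)+C(ML(w)/n)^{1/2}$. The term containing $D$ adds at most $Cn^{-1/2}(1+nEX^2)$ to the risk, and (3.3) follows.

(B) Write $R(v)=R_M(T,v)$, and let $V^*\le C$ be an upper bound for $V$. If $R(v)>V^*$, the inequality in (3.4) holds for every $w$. Let $\Sigma$ be the set of the remaining $v$, which we may assume nonempty.

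Divide $\mathcal V$ into at most $(C/\eta)^n$ cubes, on each of which every function $V(w,\cdot)$ varies by at most $\eta/4$. In each cube meeting $\Sigma$, choose a point of $\Sigma$ at which $R$ is within $\eta/4$ of its infimum over that cube. Let $\Sigma'$ be the set of chosen points. We say that $w$ *serves* $v$ if $V(w,v)\le R(v)+\eta/2$. It suffices to find a list serving all points of $\Sigma'$.

Let $v$ be uniformly distributed on an arbitrary nonempty subset of $\Sigma'$. Apply Lemma 5.2 with $K$ a sufficiently large multiple of $1/\eta$, rounded up. For $n\ge n_0$ we obtain a variable $U$ and weights $w(U)$ such that

$$I(v;U)+\log2\le\frac{Cn}{\eta M},\qquad E\big[V(w(U),v)-R(v)\big]\le\frac\eta4 .$$

Let $P_0$ be the probability that $w(U)$ serves $v$. The difference in brackets is always at least $-V^*$, and it exceeds $\eta/2$ when $w(U)$ does not serve $v$. Thus $(1-P_0)\eta/2-P_0V^*\le\eta/4$, whence $P_0\ge\eta/C$.

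Let $q$ be the largest fraction of the subset served by a single weight vector. If $U$ and $v$ were independent with the same marginal laws, the event in question would have probability at most $q$. The data processing inequality therefore gives

$$I(v;U)\ge P_0\log(1/q)-\log2 .$$

It follows that $q\ge q_0:=\exp(-Cn/(\eta^2M))$.

Hence every nonempty subset of $\Sigma'$ has a fraction at least $q_0$ of its points served by one vector. Choose such a vector, remove the points it serves, and repeat. After at most $1+q_0^{-1}n\log(C/\eta)$ steps no point is left. This proves (3.4), after enlarging $C$ and $n_0$. □

**4. Applications.**

4.1. *A necessary and sufficient condition for efficiency.* Let $\Sigma_n\subset\mathcal V$ be arbitrary nonempty classes of variance sequences. Denote by $\mathcal N(\delta,\Sigma_n)$ the smallest number of $\|\cdot\|_n$-balls of radius $\delta$, centered in $\Sigma_n$, that cover $\Sigma_n$. We call estimators $T_n$ of $\ell^T\theta$ *efficient at level $M$* if

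$$\limsup_{n\to\infty}\ \sup_{v\in\Sigma_n}\big\{R_M(T_n,v)-V(1/v,v)\big\}\le0 .$$

THEOREM 4.1. *In addition to Assumption* A, *suppose that $|a_i|\ge a_*>0$ for all $i$ and $n$, as in any model with an intercept. Then the following are equivalent.*

(a) *$\log\mathcal N(\delta,\Sigma_n)=o(n)$ for every $\delta>0$.*

(b) *For every unit vector $\ell$, there is one sequence of estimators of $\ell^T\theta$ that is efficient at all levels $M\ge\beta^2$.*

(c) *For every $M\ge\beta^2$, each coordinate of $\theta$ has a sequence of estimators, possibly depending on $M$, that is efficient at level $M$.*

REMARKS. (i) For $0<\gamma\le1$, consider the class of all $v\in\mathcal V$ with $|v_i-v_j|\le H_n(|i-j|/n)^\gamma$. Condition (a) holds if and only if $H_n=o(n^\gamma)$. Indeed, in that case $v$ is nearly constant on blocks of growing length. Otherwise the class contains, for infinitely many $n$, an $n$-dimensional cube of fixed side. In particular, $H_n=o(n)$ is the exact range of admissible Lipschitz constants.

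(ii) Condition (a) also holds if the total variation of $v$ is $o(n)$ uniformly over $\Sigma_n$, or if $(\log v_i)$ lies in a given linear space of dimension $o(n)$.

(iii) The class $v_i=2+\sin(2\pi\xi i^2)$, $0\le\xi\le1$, has covering numbers polynomial in $n$. For irrational $\xi$, averages of $v$ over windows of growing length tend to 2 by Weyl's theorem, so local averaging sees no heteroscedasticity. Nevertheless, in the location model the estimator (3.2) then attains the limiting risk $\sqrt3$, against 2 for the sample mean.

(iv) Necessity rests on the freedom of the error laws in Assumption B and on allowing every $M$. We do not assert it for normal errors, or for errors that are identically distributed up to scale.

PROOF. Assume (a), and choose $\delta_n\to0$ so slowly that $\log\mathcal N(\delta_n,\Sigma_n)=o(n)$. Let $W$ consist of the reciprocals of the centers of a minimal cover. By Lemma 2.1,

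$$\min_{w\in W}V(w,v)\le V(1/v,v)+C\delta_n^2\qquad\text{for }v\in\Sigma_n.$$

Theorem 3.1A with constant $L$ gives (b). Clearly (b) implies (c).

Assume (c), and fix $0<\eta<1$ and $M\ge4\beta^2$. For large $n$, Theorem 3.1B supplies lists $W^{(1)},\dots,W^{(p)}$, one for each coordinate of $\theta$, with $\log|W^{(j)}|\le Cn/(\eta^2M)$. For each $v\in\Sigma_n$ there are vectors $w^{(j)}\in W^{(j)}$ whose risks exceed the Gauss–Markov risks by at most $2\eta$. Using superscripts to indicate the coordinate, Lemma 2.1(ii) gives

$$\big\|c^{(j)}(w^{(j)})-c^{(j)}(1/v)\big\|_n^2\le2\eta/\alpha,\qquad1\le j\le p.\tag{4.1}$$

The matrices $J(1/v)$ lie in a fixed bounded set. Partition it into cells of diameter at most $\eta^{1/2}$; their number does not depend on $n$. Classify each $v\in\Sigma_n$ by $(w^{(1)},\dots,w^{(p)})$ and by the cell containing $J(1/v)$.

The vectors $b_i(v)=(c_i^{(j)}(1/v))_{j\le p}$ are bounded and satisfy $J(1/v)b_i(v)=a_i/v_i$. If $v$ and $v'$ belong to the same class, (4.1) yields $n^{-1}\sum|b_i(v)-b_i(v')|^2\le C\eta$. Consequently

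$$\frac1n\sum|a_i|^2\Big(\frac1{v_i}-\frac1{v_i'}\Big)^2\le C\eta,$$

and so $\|v-v'\|_n\le C\eta^{1/2}/a_*$. Counting the classes, we find

$$\limsup_{n\to\infty}\frac1n\log\mathcal N\big(C\eta^{1/2}/a_*,\Sigma_n\big)\le\frac{C}{\eta^2M}.$$

The left-hand side does not involve $M$. Letting $M\to\infty$ proves (a), since $\eta$ is arbitrary. □

4.2. *Stationary variance patterns.* We now determine how much is lost when full efficiency is impossible. Let $a_i=a(i/n)$, where $a:[0,1]\to\mathbb R^p$ is continuous and $G=\int_0^1a(t)a(t)^Tdt$ is positive definite. Assumption A then holds for large $n$.

Let $\tau$ be an invertible ergodic measure-preserving transformation of a standard probability space, and let $v_i=v_0\circ\tau^i$ take values in $[\alpha,\beta]$. This process only generates the variances. The risk (2.1) is evaluated at the realized vector $(v_1,\dots,v_n)$.

The Pinsker $\sigma$-field $\Pi$ consists of the events $F$ for which the process $(1_F\circ\tau^i)$ has entropy rate zero. It is invariant under $\tau$. We use two standard facts [Rokhlin and Sinai (1961); Glasner (2003), Chapter 18]. Every finite-valued $\Pi$-measurable variable generates a process of entropy rate zero. The tail field of the process generated by any finite-valued variable is contained in $\Pi$, up to null sets. Define

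$$z_i=E(v_i\mid\Pi),\qquad V_\Pi=\frac{\ell^TG^{-1}\ell}{E(1/z_0)}.\tag{4.2}$$

THEOREM 4.2. *Under the assumptions of this subsection, the following hold.*

(A) *For every $M\ge\beta^2$ there is a sequence of estimators $T_n$, which uses $M$, $\alpha$ and $\beta$ but no other information on the variance process, such that for every such process*

$$\limsup_{n\to\infty}R_M(T_n,v)\le V_\Pi\quad a.s.,\qquad\limsup_{n\to\infty}ER_M(T_n,v)\le V_\Pi .$$

(B) *For every such process and every $\eta>0$ there is an $M$ such that all sequences of estimators, including those that use the law of the process, satisfy*

$$\liminf_{n\to\infty}ER_M(T_n,v)\ge V_\Pi-\eta .$$

REMARKS. (i) The limiting Gauss–Markov risk is $V_0=\ell^TG^{-1}\ell/E(1/v_0)$, and that of ordinary least squares is $V_1=\ell^TG^{-1}\ell\,Ev_0$. By Jensen's inequality, $V_0\le V_\Pi\le V_1$. The first inequality is an equality exactly when $v_0$ is $\Pi$-measurable, that is, when the variance process has zero entropy. The second is an equality exactly when $z_0$ is constant.

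(ii) The field $\Pi$ is trivial for an irreducible aperiodic finite Markov chain. For such variances, however rarely they change, the gain over ordinary least squares that can be guaranteed at level $M$ tends to zero as $M\to\infty$.

(iii) Let $v_i=\zeta_i\xi_i$ with independent factors bounded away from zero and infinity. Suppose that $(\zeta_i)$ is ergodic with zero entropy and that $(\xi_i)$ is a chain as in (ii). The Pinsker field of a product is the product of the Pinsker fields, so $z_i=\zeta_iE\xi_0$. Hence

$$V_1/V_\Pi=E\zeta_0\,E(1/\zeta_0),\qquad V_\Pi/V_0=E\xi_0\,E(1/\xi_0).$$

PROOF. (A) Consider the finite-order Markov laws whose states form a finite set of rationals in $[1/\beta,1/\alpha]$ and whose initial and transition probabilities are positive rationals. Enumerate them as $Q_1,Q_2,\dots$. Let $W$ be the set of rational points of $\mathcal W$, put

$$L(w)=1-\log\sum_j2^{-j}Q_j(w_1,\dots,w_n),$$

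and let $T_n$ be the estimator (3.2) for this coded list.

Fix $\delta>0$, and let $u_i=\varphi(z_i)$, where $\varphi$ takes finitely many rational values in $[1/\beta,1/\alpha]$ and $|\varphi(z)-1/z|\le\delta$. The process $(u_i)$ has entropy rate zero. Hence for every $\delta'>0$ some $Q_j$, of order $m$ say, satisfies

$$-E\log Q_j(u_0\mid u_{-m},\dots,u_{-1})<\delta'.$$

By the ergodic theorem, $L(u_1,\dots,u_n)/n\to0$ a.s.

Approximating $a$ uniformly by step functions, the ergodic theorem also gives $J(u)\to G\,Eu_0$ and $S(u,v)\to G\,E(u_0^2v_0)$ a.s. Since $E(u_0^2v_0)=E(u_0^2z_0)$, (3.3) yields

$$\limsup_{n\to\infty}R_M(T_n,v)\le\ell^TG^{-1}\ell\,\frac{E(u_0^2z_0)}{(Eu_0)^2}\quad\text{a.s.}$$

The right-hand side tends to $V_\Pi$ as $\delta\to0$. The bound (3.3) is measurable in $v$. It is also uniformly bounded, as one sees by inserting a constant weight vector. Fatou's lemma therefore gives the statement about expectations.

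(B) Fix $0<\delta<1$. Let $q_i=\psi(v_i)\in[\alpha,\beta]$ be a finite-valued approximation with $|q_i-v_i|\le\delta$, and let $\mathcal T=\bigcap_m\sigma(q_j:j\le-m)$. This field is invariant under $\tau$ and is contained in $\Pi$. Write $H$ for entropy. By reverse martingale convergence there is an $m$ with

$$H(q_0\mid q_j,\ j\le-m)\ge H(q_0\mid\mathcal T)-\delta^2 .$$

Apply Lemma 5.2 to the law of $v=(v_1,\dots,v_n)$ with $K=\lceil1/\delta\rceil$. The variable $U$ is generated from $v$ by independent randomization. Choose $M$ so large that $mI(v;U)\le\delta^2n$ for large $n$.

Let $\Lambda$ be a residue class of $\{1,\dots,n\}$ modulo $m$, and let $q_\Lambda=(q_i)_{i\in\Lambda}$. Since $\mathcal T\subset\sigma(q_j:j\le i-m)$ for every $i$, the chain rule gives

$$H(q_\Lambda\mid\mathcal T)\ge|\Lambda|\big(H(q_0\mid\mathcal T)-\delta^2\big).$$

Moreover, $I(q_\Lambda;U\mid\mathcal T)\le H(U)-H(U\mid v)=I(v;U)$, so that

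$$\sum_{i\in\Lambda}H(q_i\mid U,\mathcal T)\ge H(q_\Lambda\mid U,\mathcal T)\ge H(q_\Lambda\mid\mathcal T)-I(v;U).$$

Summing over the $m$ classes, we obtain $n^{-1}\sum_iI(q_i;U\mid\mathcal T)\le2\delta^2$. Pinsker's inequality between total variation and relative entropy, together with $|q_i-v_i|\le\delta$, now gives

$$\frac1n\sum_iE\big|E(v_i\mid U,\mathcal T)-E(v_i\mid\mathcal T)\big|\le C\delta .\tag{4.3}$$

By Jensen's inequality,

$$E\frac1{E(v_i\mid U)}\le E\frac1{E(v_i\mid U,\mathcal T)},\qquad E\frac1{E(v_i\mid\mathcal T)}\le E\frac1{z_0}.$$

With (4.3), this shows that $EJ(w(U))\le E(1/z_0)G+C\delta I_p$ for large $n$. The function $J\mapsto\ell^TJ^{-1}\ell$ is convex and decreasing on positive definite matrices. Thus (5.3) implies

$$\liminf_{n\to\infty}ER_M(T_n,v)\ge V_\Pi-C\delta,$$

and it remains to take $\delta$ small. □

**5. A maximal inequality and an information inequality.** The first lemma needs only second moments, because it reduces both tails to the lower tail of a sum of nonnegative variables. The bound for that tail is well known [see, e.g., Maurer (2003)].

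LEMMA 5.1. *Let $X_1,\dots,X_n\ge0$ be independent with $EX_i^2\le b$. Let $(W,L)$ be a coded list, and let $u(w)\in[-1,1]^n$, $w\in W$, be nonrandom. Then there is a variable $Z\ge0$ with $EZ\le5$ such that*

$$\Big|\frac1n\sum u_i(w)(X_i-EX_i)\Big|\le\Big(\frac bn\Big)^{1/2}\big(3L(w)^{1/2}+Z\big)\quad\text{for all }w\in W.$$

PROOF. For $y\in[0,2]$ and $t\ge0$, the inequality $e^{-x}\le1-x+x^2/2$, $x\ge0$, gives $E\exp(ty(EX_i-X_i))\le\exp(2t^2b)$. Hence each of the two sums

$$\Delta_\pm(w)=\sum(1\mp u_i(w))(EX_i-X_i)$$

exceeds $(8nbx)^{1/2}$ with probability at most $e^{-x}$. Let $\Xi\ge0$ be the smallest number such that $\Delta_\pm(w)\le(8nb(L(w)+\Xi))^{1/2}$ for all $w$ and both signs. Then $P(\Xi>x)\le2e^{-x}$, so $E\Xi\le2$. Since

$$\pm\sum u_i(w)(X_i-EX_i)=\sum(X_i-EX_i)+\Delta_\pm(w),$$

we may take $Z=(nb)^{-1/2}|\sum(X_i-EX_i)|+(8\Xi)^{1/2}$. □

The second lemma is the core of the converse. It compares an arbitrary estimator with weighted least squares based on a small amount of side information about the variances. As usual, $I(v;U)$ denotes mutual information.

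LEMMA 5.2. *Let $M\ge4\beta^2$, let $K\ge1$ be an integer, and let $v$ have an arbitrary law on $\mathcal V$. There is a finite-valued variable $U$, generated from $v$ by a Markov kernel, such that*

$$I(v;U)\le4\beta^2Kn/M+n^{1/2},\tag{5.1}$$

*and such that the weights $w_i(U)=1/E(v_i\mid U)$ satisfy*

$$E\big[V(w(U),v)\mid U\big]=\ell^TJ(w(U))^{-1}\ell=:\rho\tag{5.2}$$

*and, for every estimator $T$,*

$$ER_M(T,v)\ge E\rho-C/K-O(n^{-1/16}).\tag{5.3}$$

*The $O$-term depends on $M$, $K$, $p$ and the constants of Assumption* A, *but not on $T$ or on the law of $v$.*

REMARK. The proof uses errors with three possible values. Finitely supported submodels were used for efficiency bounds by Chamberlain (1987). The removal of correlations by revealing a few coordinates is due to Montanari (2008) and to Raghavendra and Tan (2012).

PROOF. Identity (5.2) holds for any $U$, by Lemma 2.1(ii) and the linearity of $V$ in $v$. All $O$-terms below are uniform in the sense stated in the lemma. Put $A^2=M/(2\beta)\ge2\beta$ and $x_i=1/v_i$.

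*Step 1: Choice of $U$.* Given $v$, let $N^1,N^2,\dots$ be independent vectors with independent Bernoulli coordinates,

$$P(N_i^k=1\mid v)=v_i/A^2.$$

Let $j_1,j_2,\dots$ be independent and uniform on $\{1,\dots,n\}$, independent of the preceding variables. Given all of these, let $B_1,B_2,\dots$ be independent Bernoulli variables with means $\alpha x_{j_1},\alpha x_{j_2},\dots$. Let $\mathcal F_{k,s}$ be generated by $N^1,\dots,N^k$ and $(j_1,B_1),\dots,(j_s,B_s)$, and define

$$\Phi(k,s)=\frac1n\sum_iE\frac1{E(v_i\mid\mathcal F_{k,s})},\qquad\Psi(k,s)=\frac1n\sum_iE\operatorname{Var}(x_i\mid\mathcal F_{k,s}),$$

$$\Gamma(k,s)=\frac1{n^2}\sum_{i,j}E\big[\operatorname{Cov}(x_i,x_j\mid\mathcal F_{k,s})^2\big].$$

By Jensen's inequality, $\Phi$ is nondecreasing in $k$, and it lies in $[0,1/\alpha]$.

Given $\mathcal F_{k,s}$ and $j_{s+1}=j$, the variable $B_{s+1}$ has variance at most $1/4$. Its covariance with $x_i$ is $\alpha\operatorname{Cov}(x_i,x_j\mid\mathcal F_{k,s})$. Linear regression of $x_i$ on $B_{s+1}$ therefore shows that

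$$\Psi(k,s)-\Psi(k,s+1)\ge4\alpha^2\Gamma(k,s).$$

As $0\le\Psi\le\alpha^{-2}$, it follows that $\sum_s\Gamma(k,s)\le(4\alpha^4)^{-1}$ for each $k$.

Let $m=\lceil n^{1/2}\rceil$. The nonnegative quantity

$$\alpha K\big(\Phi(k+1,s)-\Phi(k,s)\big)+4\alpha^4m\,\Gamma(k+1,s)$$

has average at most 2 over $0\le k<K$, $0\le s<m$. We can thus fix a pair $(k,s)$ in this range with

$$\Phi(k+1,s)-\Phi(k,s)\le C/K,\qquad\Gamma(k+1,s)\le Cn^{-1/2}.\tag{5.4}$$

Let $U$ be the collection of variables generating $\mathcal F_{k,s}$, and let $N=N^{k+1}$.

The relative entropy of the Bernoulli law with mean $v_i/A^2$ with respect to that with mean $\beta/A^2$ is bounded by their $\chi^2$-distance. This is at most $2\beta/A^2=4\beta^2/M$. Each $N^r$ therefore carries information at most $4\beta^2n/M$ about $v$, and each pair $(j_r,B_r)$ at most $\log2$. Since these variables are independent given $v$, (5.1) follows.

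*Step 2: A submodel.* Write $w=w(U)$ and $d_i=a_i^TJ(w)^{-1}\ell$. Then $|d_i|\le C$ and $\rho=n^{-1}\sum d_i^2w_i$. Let $h$ be independent of $(v,U)$, with density

$$K^{-1/2}\cos^2\big(\pi h/(2K^{1/2})\big),\qquad|h|\le K^{1/2}.$$

The Fisher information of this density is $\pi^2/K$. Put

$$\theta=n^{-1/2}hJ(w)^{-1}\ell,\qquad\mu_i=a_i^T\theta=n^{-1/2}hd_i,$$

so that $n^{1/2}\ell^T\theta=h\rho$. Given $(v,U,h)$, let the $Y_i$ be independent with values in $\{0,A,-A\}$ and

$$P(Y_i=\pm A)=\frac{v_i+\mu_i^2\pm A\mu_i}{2A^2}.\tag{5.5}$$

For large $n$ this defines probability laws. The mean of $Y_i$ is $\mu_i$ and its variance is exactly $v_i$. Its fourth central moment is $A^2v_i+O(n^{-1/2})$, which is at most $M$ for large $n$. Thus Assumption B holds conditionally on $(v,U,h)$.

Let $\tilde T$ be $n^{1/2}T$ truncated to $[-K^{1/2}\rho,K^{1/2}\rho]$. Then

$$ER_M(T,v)\ge E(\tilde T-h\rho)^2,\tag{5.6}$$

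and the loss on the right is bounded by $CK$.

*Step 3: Approximation by independent signs.* Let $P'$ be the law obtained by deleting $\mu_i^2$ from (5.5). The $\chi^2$-distance per coordinate is $O(n^{-2})$, so $P$ and $P'$ differ by $O(n^{-1/2})$ in total variation.

Under $P'$, we may identify $(1\{Y_i\ne0\})_i$ with the vector $N$ of Step 1, and $h$ is independent of $(v,U,N)$. Given $(v,U,N,h)$, the signs of the nonzero $Y_i$ are independent with means $A\mu_ix_i$.

Put $\tilde x_i=E(x_i\mid U,N)$. Define $P''$ by keeping the law of $(h,U,N)$ and making the signs conditionally independent with means $A\mu_i\tilde x_i$. We claim that the laws of $(h,U,Y)$ under $P'$ and $P''$ differ by $O(n^{-1/16})$ in total variation.

Condition on $(h,U,N)$, and denote the conditional expectation by $E_0$. With respect to the uniform law on sign vectors $\varsigma$, the two densities are $E_0f_x$ and $f_{\tilde x}$, where

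$$f_y(\varsigma)=\prod_{N_i=1}(1+A\mu_iy_i\varsigma_i).$$

Let $g_i=A^2h^2d_i^2N_i=O(1)$ and $\langle y,y'\rangle=n^{-1}\sum g_iy_iy_i'$. For $y,y'\in\mathcal W$,

$$\int f_yf_{y'}=\prod_i\big(1+g_iy_iy_i'/n\big)=e^{\langle y,y'\rangle}+O(n^{-1}).$$

If $x'$ is a conditionally independent copy of $x$, it follows that

$$\int(E_0f_x-f_{\tilde x})^2=E_0\big[e^{\langle x,x'\rangle}-2e^{\langle x,\tilde x\rangle}+e^{\langle\tilde x,\tilde x\rangle}\big]+O(n^{-1}).\tag{5.7}$$

Put $\hat\Gamma=n^{-2}\sum_{i,j}\operatorname{Cov}(x_i,x_j\mid U,N)^2$, which is bounded by $C$. Expanding the squares, and using the Cauchy–Schwarz inequality for the second estimate, we find

$$E_0\langle x-\tilde x,x'-\tilde x\rangle^2=O(\hat\Gamma),\qquad E_0\langle x-\tilde x,\tilde x\rangle^2=O(\hat\Gamma^{1/2}).$$

Hence both $\langle x,x'\rangle$ and $\langle x,\tilde x\rangle$ are within $O(\hat\Gamma^{1/4})$ of $\langle\tilde x,\tilde x\rangle$ in conditional mean. The exponents in (5.7) are bounded, so (5.7) is $O(\hat\Gamma^{1/4}+n^{-1})$. By (5.4), $E\hat\Gamma=\Gamma(k+1,s)\le Cn^{-1/2}$. Taking square roots and then expectations proves the claim.

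*Step 4: The information bound.* We work under $P''$, given $U$. The law of $N$ does not involve $h$, so the Fisher information about $h$ is

$$\frac1n\sum_id_i^2\,E\Big[\frac{A^2N_i\tilde x_i^2}{1-A^2\mu_i^2\tilde x_i^2}\,\Big|\,U\Big]=\frac1n\sum_id_i^2\,E\big[A^2N_i\tilde x_i^2\mid U\big]+O(n^{-1}).$$

Let $N_{-i}$ be $N$ without its $i$th coordinate, and let $\tilde v_i=E(v_i\mid U,N_{-i})$. Then $P(N_i=1\mid U,N_{-i})=\tilde v_i/A^2$. On $\{N_i=1\}$, Bayes' formula gives

$$\tilde x_i=\frac{E(x_iv_i\mid U,N_{-i})}{E(v_i\mid U,N_{-i})}=\frac1{\tilde v_i}.$$

Using Jensen's inequality, we obtain

$$E\big[A^2N_i\tilde x_i^2\mid U\big]=E\Big[\frac1{\tilde v_i}\,\Big|\,U\Big]\le E\Big[\frac1{E(v_i\mid U,N)}\,\Big|\,U\Big]=:w_i+\Delta_i .$$

Here $\Delta_i\ge0$, and by (5.4),

$$\frac1n\sum E\Delta_i=\Phi(k+1,s)-\Phi(k,s)\le C/K.$$

The Fisher information is therefore at most $\rho+\Delta+O(n^{-1})$, where $\Delta=n^{-1}\sum d_i^2\Delta_i$ satisfies $E\Delta\le C/K$. The van Trees inequality [Gill and Levit (1995)] for the parameter $h\rho$ yields

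$$E''\big[(\tilde T-h\rho)^2\mid U\big]\ge\frac{\rho^2}{\rho+\Delta+\pi^2/K+O(n^{-1})}\ge\rho-\Delta-\frac{\pi^2}{K}-O(n^{-1}).$$

We take expectations and return from $P''$ to $P$ by Step 3, using the boundedness of the loss. Together with (5.6), this proves (5.3). □
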